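# The Exact Second-Order Cost of Data-Adaptive Covariate Adjustment for Time-to-Event Outcomes in Stratified Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial that must learn its prognostic model is less precise than one that knows it. First-order efficiency theory does not measure this loss, or say how much of it stratification recovers. We determine both. We assume discrete time, event probabilities bounded away from zero, and censoring completely at random with a known distribution. The conditional survival distribution ranges over any star-shaped class, with covariates of any dimension. Under randomization in independent blocks of bounded size, the minimax excess variance of unbiased estimators of a linear survival contrast equals the minimax risk of an explicit prediction problem, up to a remainder. The identity has constant one and uses the same sample size on both sides. The remainder is of order $\sqrt{Q_2Q_4}$, where $Q_k$ is the minimax $k$th-power error for the conditional distribution. The prediction loss has a randomization part and a censoring part. Up to the same remainder, the censoring part is a lower bound for every design that uses only baseline covariates and has a fixed allocation probability. We obtain closed-form constants for weakly prognostic strata and for selection among many weak binary covariates.

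*Keywords:* Covariate Adjustment, Time-to-event, Stratified Randomization, Second-Order Efficiency, Minimax Risk

## 1. Introduction

Randomized trials with time-to-event endpoints use baseline covariates twice: to stratify the randomization and to adjust the analysis. Investigators rarely know in advance which covariates are prognostic, so the adjustment model is increasingly learned from the trial itself.

The first-order theory is well developed. Bugni et al. (2018), Wang et al. (2023) and Bannick et al. (2025) study adjustment under stratified designs. Williams et al. (2022) apply machine learning to survival outcomes. Kim et al. (2026) combine these strands and attribute their gains to two sources, data-adaptive modeling and stratification.

This theory cannot weigh the two sources against each other. At a fixed allocation probability the semiparametric efficiency bound is the same for every design (Armstrong, 2022; Rafi, 2023), and any consistent cross-fitted learner attains it. To first order, not knowing the covariates is free and stratification adds nothing. Both effects appear only in the *excess variance* above the bound.

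Less is known about that excess. Klaassen (1987) showed that asymptotically linear estimation requires consistent estimation of the influence function. Robins and Ritov (1997) showed that the bound is not uniformly attainable without structure. For uncensored independent data, Mou et al. (2022) bound the excess by twice a weighted prediction risk at half the sample size. Their lower bounds do not have sharp constants, and they name sharp second-order lower bounds as an open direction. Exact second-order constants are known for Sobolev classes in partially linear and Gaussian shift models (Golubev and Härdle, 2000; Dalalyan et al., 2006). Cytrynbaum (2026) studies the excess variance that design alone can achieve for an unadjusted estimator. We know of no exact result for general model classes, with or without censoring.

**Contributions and Organization:**

We work in discrete time, with positive event probabilities, known independent censoring and a star-shaped model class. For block designs, Theorem 1 identifies the minimax excess variance with a minimax prediction risk, up to an explicit finite-sample remainder. Whenever that remainder is negligible, a leave-block-out augmented estimator is second-order minimax, including the constant. Theorem 2 gives the part of this cost that no covariate-based design with the same allocation probability can remove.

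Section 2 states these results. Section 3 evaluates the constants in two examples with weak covariates. Section 4 discusses limitations, and the Supplementary Materials contain the proofs.

## 2. Methods

**Setup:** Follow-up occurs at times $1,\dots,\tau$. Patients are i.i.d., with covariates $X$ in a standard Borel space, potential event times $Y(a)\in\{1,\dots,\tau+1\}$ and potential censoring times $C(a)\in\{1,\dots,\tau\}$, for $a\in\{0,1\}$. The value $\tau+1$ means survival past $\tau$. We observe $X_i$, the arm $A_i$, and the *record* $(U_i,\delta_i)=(Y_i\wedge C_i,\mathbf 1\{Y_i\le C_i\})$. Fix $c>0$. We use the following **Identification Assumptions.**

- **(Id1) Consistency.** $Y_i=Y_i(A_i)$ and $C_i=C_i(A_i)$.
- **(Id2) Design.** The assignments $A^{(n)}$ are generated from $X^{(n)}$ and external randomness, with $\mathbb P(A_i=a\mid X^{(n)})=\pi_a\ge c$.
- **(Id3) Censoring.** $C(a)$ is independent of $(X,Y(a))$. The function $G_a(t)=\mathbb P(C(a)\ge t)$ is known, and $G_a(\tau)\ge c$.

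Write $p(y\mid a,x)=\mathbb P(Y(a)=y\mid X=x)$. Let $p(x)$ be the vector of these probabilities and $S_p(t\mid a,x)$ the survival function.

### 2.1 Survival Function and Linear Contrasts

The estimand is
$$\theta=\mathbb E\,u_1(Y(1))+\mathbb E\,u_0(Y(0)),\qquad |u_a|\le 1 .$$
Up to scale, this covers survival probabilities, risk differences and differences in restricted mean survival time. The quantities to be predicted are
$$f_{a,t}(p(x))=\mathbb E_p[u_a(Y(a))\mid Y(a)>t,\ X=x],\qquad 0\le t<\tau .$$
Let $f_p$ be the array of their values at $X_1,\dots,X_n$.

Given predictions $g=(g_{i,a,t})$, the augmented inverse probability weighted estimator (Robins et al., 1994) is
$$\hat\theta(g)=\frac1n\sum_{i=1}^n\left\{\frac{\mathbf 1\{C_i\ge Y_i\wedge\tau\}\,u_{A_i}(Y_i)}{\pi_{A_i}G_{A_i}(Y_i\wedge\tau)}+\xi_i\cdot g_i\right\}.\tag{1}$$
Here $\xi_{i,a,0}=1-\mathbf 1\{A_i=a\}/\pi_a$ and, for $1\le t<\tau$,
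$$\xi_{i,a,t}=\frac{\mathbf 1\{A_i=a,\,Y_i>t\}}{\pi_a}\left\{\frac{\mathbf 1\{C_i\ge t\}}{G_a(t)}-\frac{\mathbf 1\{C_i\ge t+1\}}{G_a(t+1)}\right\}.$$

The *oracle estimator* is $\hat\theta_p=\hat\theta(f_p)$. Its error is the sample mean of the efficient influence function. For every design, $V_p=n\operatorname{Var}_p(\hat\theta_p)$ is the semiparametric efficiency bound.

For any estimator $T$, define
$$\mathcal E_p(T)=n\,\mathbb E_p(T-\hat\theta_p)^2 .$$
This is the mean square of the remainder that first-order analyses discard. We call $T$ *model-robust* if it is unbiased for every covariate distribution and every $p$.

**Lemma 1.** *Assume (Id1)–(Id3). For square-integrable $T$,*
$$n\,\mathbb E_p(T-\theta)^2=V_p+\mathcal E_p(T)+2\dot b,$$
*where $\dot b$ is the derivative of the bias of $T$ along the least favorable submodel. In particular, if $T$ is model-robust, its excess variance $n\operatorname{Var}_p(T)-V_p$ equals $\mathcal E_p(T)$.*

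We evaluate estimators at a fixed covariate distribution and over a class $\mathcal P$ of conditional distributions.

- **(A1) Positivity.** $p(y\mid a,x)\ge c$ for all $p\in\mathcal P$ and all $y,a,x$.
- **(A2) Star shape.** There is $p^\circ\in\mathcal P$ such that $\lambda p+(1-\lambda)p^\circ\in\mathcal P$ for all $p\in\mathcal P$ and $\lambda\in[0,1]$.
- **(A3) Blocks.** The covariates $X^{(n)}$ determine a partition of the patients into blocks of size at most $b$. Given $X^{(n)}$, assignments in different blocks are independent.

Assumption (A2) holds for every convex class, including smoothness balls. It also holds for the class of distributions that depend on an unknown set of at most $s$ covariates. Assumption (A3) covers simple randomization, matched pairs, and permuted blocks within any number of strata.

The prediction loss has two parts. For an array of errors $e$, put $\bar e_i=e_{i,1,0}/\pi_1-e_{i,0,0}/\pi_0$ and define
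$$L^A(e)=\frac1n\sum_{i,i'}\operatorname{Cov}(A_i,A_{i'}\mid X^{(n)})\,\bar e_i\bar e_{i'},$$
$$L^C_p(e)=\frac1n\sum_i\sum_{t=1}^{\tau-1}\frac{S_p(t\mid A_i,X_i)}{\pi_{A_i}^2}\left\{\frac1{G_{A_i}(t+1)}-\frac1{G_{A_i}(t)}\right\}e_{i,A_i,t}^2 .$$

We compare the following quantities. All infima are over functions of the data from the same $n$-patient trial.

1. Estimation cost:
$$\mathcal E_n=\inf_T\sup_{p\in\mathcal P}\mathcal E_p(T),\qquad \mathcal E_n^{\rm rob}=\inf_{T\text{ model-robust}}\ \sup_{p\in\mathcal P}\{n\operatorname{Var}_p(T)-V_p\}.$$
2. Prediction risk:
$$R_n=\inf_g\sup_{p\in\mathcal P}\mathbb E_p(L^A+L_p^C)(g-f_p),\qquad R_n^C=\inf_g\sup_{p\in\mathcal P}\mathbb E_pL_p^C(g-f_p).$$
3. Remainder:
$$Q_k=\inf_{\hat p}\sup_{p\in\mathcal P}\mathbb E_p\frac1n\sum_i|\hat p_i-p(X_i)|^k,\qquad \varepsilon_n=\sqrt{Q_2Q_4}.$$

Our upper bounds use the procedure below. Leave-one-out adjustment is familiar for uncensored outcomes (Wu and Gagnon-Bartsch, 2018; Spiess, 2025). Step 1 is what controls the dependence between the left-out fits.

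> **Leave-block-out procedure for a prior $\Pi$ on $\mathcal P$**
>
> 1. Set $\eta=\frac12\sqrt{Q_4/Q_2}$ and draw $r$ uniformly from $[0,\eta]$. Independently with probability $1-e^{-r}$, replace each record by one simulated from $p^\circ$ and $G$, keeping the patient's covariates and arm.
> 2. For each patient $i$, compute the posterior mean $\hat p_i$ of $p(X_i)$ given $r$ and the perturbed data outside that patient's block.
> 3. Let $g_i$ be the average of $f(\hat p_i)$ over the randomness in Step 1.
> 4. Return $\hat\theta(g)$, evaluated on the original data.

**Theorem 1 (Excess Variance Equals Prediction Risk).** *Assume (Id1)–(Id3) and (A1)–(A3). There is a constant $C_0$, depending only on $c,\tau,b$, such that for every $n$,*
$$R_n-C_0\varepsilon_n\ \le\ \mathcal E_n\ \le\ \mathcal E_n^{\rm rob}\ \le\ R_n+C_0\varepsilon_n .$$
*The upper bound is attained by an estimator of the form (1) in which no block's predictions use its own assignments or records.*

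The proof is in Section A.2. In regular problems $R_n\asymp Q_2\to0$ and $Q_4\asymp Q_2^2$. The theorem then reads
$$\mathcal E_n^{\rm rob}=R_n\{1+O(\sqrt{R_n})\}.$$
More generally, the ratio tends to one whenever $R_n\asymp Q_2$ and $Q_4=o(Q_2)$. In these cases, any sharp minimax constant for the prediction problem is also a sharp second-order efficiency bound for the trial.

The theorem needs no entropy condition and no restriction on dimension. The bound on $\mathcal E_n$ applies to all estimators, including targeted estimators and estimators with higher-order corrections. Since $\mathcal E_n$ and $\mathcal E_n^{\rm rob}$ agree up to the remainder, model-robustness costs nothing at this order.

The theorem also separates the two sources of precision. A complete permuted block contributes nothing to $L^A$ when the prediction error is constant within it, whereas $L^C_p$ involves no such cancellation. The next result shows that this limitation is not specific to blocks.

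**Theorem 2 (The Censoring Cost under Any Design).** *Assume (Id1)–(Id3), (A1) and (A2). Let $\mathrm{Imb}_n=\sup_{p\in\mathcal P}\mathbb E\,L^A(f_p-f_{p^\circ})$. There is a constant $C_0$, depending only on $c,\tau$, such that for every $n$,*
$$R_n^C-C_0\varepsilon_n\ \le\ \mathcal E_n\ \le\ \mathcal E_n^{\rm rob}\ \le\ R_n^C+\mathrm{Imb}_n+C_0\varepsilon_n .$$

All quantities refer to the design in use. Even a design that balances every prognostic function in the class must pay for predicting the outcomes of its censored patients. Up to the remainder, it pays nothing else.

**Remark (Estimated censoring).** For a given prior, the average of $\mathcal E_p(T)$ is minimized by (1) with $g=\mathbb E[f_p\mid\text{data}]$, and these predictions do not involve $G$. Under the assumptions of Theorem 1, replacing $G$ in this estimator by its Kaplan–Meier estimate, truncated below at $c$, adds only $O(1/n)$ to that average. See Section A.4.

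### 2.2 Functionals of the Survival Curve

The fitted distributions $\hat p_i$ do not depend on the estimand, and the proofs bound each contrast separately for each prior. Both theorems therefore hold for losses averaged over several contrasts, such as all points of the two survival curves.

Now consider a smooth nonlinear functional, such as a risk ratio, odds ratio or win ratio. Suppose that the members of $\mathcal P$ share their marginal survival curves. The efficient linear approximation to an estimator of the functional is then a constant plus $\hat\theta_p$, with $u$ equal to the gradient. After rescaling $u$, the bounds on $\mathcal E_n$ apply unchanged.

## 3. Exact Constants in Two Examples

Fix $\pi$, $G$, $u$ and a distribution $p^\circ$ that does not depend on $x$ and has all entries above $c$. Let $S_a$ and $h_a$ be its survival and hazard functions, and write $V^\circ=V_{p^\circ}$.

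Consider perturbations $v$ with $\sum_yv(y\mid a)=0$. Let $I$ be one patient's Fisher information for $v$ at $p^\circ$, and let $\dot f$ be the derivative of $f$ there. Define the quadratic forms
$$B^A(v)=\pi_0\pi_1\left\{\frac{\dot f_{1,0}(v)}{\pi_1}-\frac{\dot f_{0,0}(v)}{\pi_0}\right\}^2,$$
$$B^C(v)=\sum_a\sum_{t=1}^{\tau-1}\frac{S_a(t)}{\pi_a}\left\{\frac1{G_a(t+1)}-\frac1{G_a(t)}\right\}\dot f_{a,t}(v)^2,$$
and identify them with their matrices.

Following Efron (1971), a sequence of designs has *bounded accidental bias* if the eigenvalues of $\operatorname{Cov}(A^{(n)}\mid X^{(n)})$ are uniformly bounded. Following Hodges and Lehmann (1970), we read an excess variance $\mathcal E$ as a cost of $n\mathcal E/V^\circ$ patients. Both examples assume (Id1)–(Id3).

### The Value of Stratification

**Corollary 1.** *Let $X$ be uniform on $K=K_n$ strata, and let $\mathcal P=\{p^\circ+v_x:\max_x|v_x|\le\rho_n\}$, where $\rho_n\to0$ and $n\rho_n^2/K\to\infty$. Then $\mathcal E_n$ and $\mathcal E_n^{\rm rob}$ both equal*
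$$\frac Kn\left[\operatorname{tr}\{I^{-1}(B^A+B^C)\}+o(1)\right]$$
*under simple randomization. Under permuted blocks of fixed size within strata, both equal*
$$\frac Kn\left[\operatorname{tr}(I^{-1}B^C)+o(1)\right].$$
*The second expression is a lower bound for every design with bounded accidental bias.*

Stratified permuted blocks are thus second-order optimal among these designs.

With 1:1 allocation, $\operatorname{tr}(I^{-1}B^A)$ is the sum of the two arms' information bounds, which is $V^\circ$. Stratification therefore saves one patient per stratum, as it does for least squares in linear models (Atkinson, 2002). For the risk difference at $\tau$, the part that remains is
$$\operatorname{tr}(I^{-1}B^C)=\sum_a\frac{S_a(\tau)^2}{\pi_a^2}\sum_{1\le t<k\le\tau}\frac{h_a(k)}{G_a(k)S_a(k)S_a(t)}\left\{\frac1{G_a(t+1)}-\frac1{G_a(t)}\right\}.$$
This follows from Greenwood's formula for $S_a(\tau)/S_a(t)$. It is positive whenever censoring can occur before $\tau$.

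### The Cost of Not Knowing the Covariates

**Corollary 2.** *Let $X$ be uniform on $\{-1,1\}^d$ and fix $s$. Let $\mathcal P$ consist of the distributions $p^\circ+\sum_jx_jv_j$ with at most $s$ nonzero $v_j$, each of norm at most $\rho_n$. Suppose that $d\to\infty$, $\rho_n\to0$ and $n\rho_n^2/\log d\to\infty$. Under simple randomization, $\mathcal E_n$ and $\mathcal E_n^{\rm rob}$ both equal*
$$\frac{2s\log d}{n}\left[\lambda_{\max}\{I^{-1}(B^A+B^C)\}+o(1)\right].$$
*Under every design with bounded accidental bias, both are at least*
$$\frac{2s\log d}{n}\left[\lambda_{\max}(I^{-1}B^C)+o(1)\right].$$

The form $B^A$ has rank one. With simple 1:1 randomization and no censoring, the minimax cost is therefore asymptotically $2s\log d$ patients. The factor $2\log d$ is familiar from variable selection (Foster and George, 1994). Theorem 1 shows that it is paid in full even when only a marginal effect is wanted.

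## 4. Discussion

Under our assumptions, and whenever the remainder is negligible, finding the best adjustment for a block-randomized survival trial is the same problem as predicting conditional survival under the loss $L^A+L^C_p$. Stratification reduces the first part of this loss and leaves the second in place.

There are several limitations. The remainder need not be negligible if prediction errors are large, even if they are large for only a few patients. The constants depend on the number of time points. Exact unbiasedness uses the known censoring distribution. The minimax rule is obtained by an existence argument and need not be easy to compute. Finally, the results concern mean squared error rather than interval coverage, and they do not cover informative censoring or designs that adapt to follow-up data.

---

# Supplementary Materials

## A. Proofs

### A.1 Helper Quantities and Lemmas

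**Proof of Lemma 1.** For a patient in arm $a$ with covariates $x$, let
$$M_t=\mathbb E_p[u_a(Y)\mid Y\wedge(t+1),a,x].$$
This is a martingale with $M_0=f_{a,0}$ and $M_\tau=u_a(Y)$. Put $m=f_{0,0}+f_{1,0}$. Summation by parts shows that each summand of $\hat\theta_p$ equals
$$m(X)+\sum_{t=1}^\tau\frac{\mathbf 1\{C\ge t\}}{\pi_AG_A(t)}(M_t-M_{t-1}).\tag{2}$$
Given $(X^{(n)},A^{(n)})$, the sums in (2) are centered and independent across patients. Hence $V_p$ does not depend on the design.

The least favorable submodel multiplies the covariate law by $1+\epsilon(m-\theta)$ and multiplies $p$ by
$$1+\epsilon\sum_t\frac{M_t-M_{t-1}}{\pi_aG_a(t)}.$$
By the martingale property, a patient's observed-data score is (2) minus $\theta$. The design does not depend on $\epsilon$, so the score of the trial is $n(\hat\theta_p-\theta)$.

The estimator $\hat\theta_p$, with $p$ held fixed, is unbiased along this path. Therefore
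$$\dot b=\frac{d}{d\epsilon}\mathbb E_\epsilon(T-\hat\theta_p)\Big|_{\epsilon=0}=n\,\mathbb E_p[(T-\hat\theta_p)(\hat\theta_p-\theta)].$$
Expanding $(T-\theta)^2$ completes the proof. ∎

**Units.** We prove the two theorems together.

- For Theorem 1, let $\mathcal A=\sigma(X^{(n)})$, let the *units* be the blocks, and let $L=L^A+L_p^C$.
- For Theorem 2, let $\mathcal A=\sigma(X^{(n)},A^{(n)})$, let the units be single patients, and let $L=L_p^C$. Retain only the coordinates of $\xi$ and $f$ with $t\ge1$.

Let $R^*$ denote $R_n$ or $R_n^C$, respectively. In Sections A.1 and A.2, every conditional expectation also conditions on $\mathcal A$, and implied constants depend only on $c$, $\tau$ and the maximal unit size.

For unit $j$, let $O_j$ collect its assignments and records, and let $z_j$ collect the vectors $p(X_i)$ of its patients. Stack its vectors $\xi_i$ as $\xi_j(O_j)$, and let $f$ act on $z_j$ patient by patient. Given $(p,\mathcal A)$, the $O_j$ are independent.

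Let $\nu_j$ be the conditional law of $O_j$ under $p^\circ$, and let $\ell_j(o;z)$ be the likelihood ratio with respect to $\nu_j$. On the convex set of distributions satisfying (A1), $\ell_j$ is bounded above and away from zero. Both $\ell_j$ and $f$ have bounded derivatives up to third order there. The weights are centered under every outcome distribution:
$$\sum_o\nu_j(o)\,\ell_j(o;z)\,\xi_j(o)=0\qquad\text{for all }z.\tag{3}$$

The process $\mathbf 1\{C\ge t\}/G_a(t)$ is a martingale whose increments have variances $1/G_a(t+1)-1/G_a(t)$. Consequently, if each $e_j$ is independent of $O_j$ given $(p,\mathcal A)$, then
$$\frac1n\sum_j\mathbb E\{\xi_j(O_j)\cdot e_j\}^2=\mathbb E\,L(e).\tag{4}$$

If $Q_2=0$, the class has one element up to null sets and there is nothing to prove. Otherwise $0<Q_4\le4Q_2$, so $0<\eta\le1$ and
$$\eta Q_2+Q_4+Q_4/\eta\lesssim\varepsilon_n .$$

**Bayes risk.** Draw $p$ from a finitely supported prior $\Pi$ on $\mathcal P$. Let $R(\Pi)$ be the Bayes risk under $L$, and let $\tilde p$ be the posterior mean of $p$. Both $S_p$ and $S_pf_p$ are linear in $p$. Hence, for every learner $g$,
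$$\mathbb E\,L(g-f_p)=R(\Pi)+\mathbb E\,L(g-f_{\tilde p}).\tag{5}$$

**Perturbation.** Give each patient an independent rate-one Poisson clock. Whenever it rings, redraw that patient's record from $p^\circ$ and $G$. Let $\mathcal D_r=(O_j^r)_j$ be the data at time $r\in[0,\eta]$.

This is a Markov process whose transitions do not depend on $p$. Moreover, $\mathcal D_r$ is distributed as a trial generated by
$$p^r=e^{-r}p+(1-e^{-r})p^\circ\in\mathcal P .$$
Write $z^r$ for the same affine map applied to a vector $z$, and $\Pi_r$ for the law of $p^r$.

Let $\mathcal D_r^{-j}$ omit unit $j$, and define
$$\hat z_j=\mathbb E[z_j\mid\mathcal D_r^{-j}],\qquad\sigma_j^2=\mathbb E[|z_j-\hat z_j|^2\mid\mathcal D_r^{-j}].$$
We repeatedly use the fact that adding one unit changes all posterior probabilities by a bounded factor.

**Lemma 2.** *For $r\le\eta$ and $k\in\{2,4\}$, we have $\sum_j\mathbb E|z_j-\hat z_j|^k\lesssim nQ_k$.*

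*Proof.* Since $p^r\in\mathcal P$, some estimator based on $\mathcal D_r$ has total $k$th-power error $O(nQ_k)$ for the vectors $z_j^r$. Inverting the affine map gives estimates $\check z_j$ of $z_j$ with the same order of error.

A $k$th central moment is at most $2^k$ times the $k$th moment about any point. Comparing the two posteriors therefore gives
$$\mathbb E[|z_j-\hat z_j|^k\mid\mathcal D_r^{-j}]\lesssim\mathbb E[|z_j-\check z_j|^k\mid\mathcal D_r].$$
Take expectations and sum over $j$. ∎

**Influence of one unit on another.** Fix distinct units $j,k$. Let $\mathcal G$ be generated by $\mathcal A$ and by $\mathcal D_r$ without those two units. Let $\bar z_j$, $\bar\sigma_j^2$ and $\bar\ell_k(o)$ denote the mean of $z_j$, its total variance, and the mean of $\ell_k(o;z_k^r)$, all given $\mathcal G$. Bayes' formula gives
$$\hat z_j=\bar z_j+w_{jk}(O_k^r),\qquad w_{jk}(o)=\frac{\operatorname{Cov}\{z_j,\ell_k(o;z_k^r)\mid\mathcal G\}}{\bar\ell_k(o)}.\tag{6}$$
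By Cauchy–Schwarz, $|w_{jk}|\lesssim\bar\sigma_j\bar\sigma_k$. Define
$$\omega_{jk}^2=\sum_o\nu_k(o)|w_{jk}(o)|^2,\qquad J(r)=\sum_{j\ne k}\mathbb E[(\eta^2+\bar\sigma_j^2)\,\omega_{jk}^2].$$

The next lemma bounds $J(r)$ on average over $r$. Controlling posterior correlations by averaging over a small change in the observations is an idea from information theory (Montanari, 2008).

**Lemma 3.** $\displaystyle\frac1\eta\int_0^\eta J(r)\,dr\lesssim n\varepsilon_n$.

*Proof.* Fix $j$. Let $\hat z_j^{(i)}$ be the value of $\hat z_j$ after redrawing the record of patient $i$ from $p^\circ$ and $G$.

Condition on $\mathcal G$ and on the assignments in unit $k$. Assignments carry no information about $p$, so $w_{jk}(O_k^r)$ has conditional mean zero. The conditional law of the unit's records is within a bounded factor of their product law under $p^\circ$. Variances under two such laws are comparable, so the Efron–Stein inequality gives
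$$\omega_{jk}^2\lesssim\sum_{i\in\text{unit }k}\mathbb E[|\hat z_j^{(i)}-\hat z_j|^2\mid\mathcal G].$$
Also $\bar\sigma_j^2\lesssim\sigma_j^2$, whatever the value of $O_k^r$.

Records are redrawn at rate one. By the compensation formula, the contribution of $j$ to $\int_0^\eta J(r)\,dr$ is therefore at most a constant times
$$\mathbb E\Big[\big\{\eta^2+\sup_{r\le\eta}\sigma_j^2(r)\big\}N_j\Big],$$
where $N_j$ is the sum of the squared jumps of $r\mapsto\hat z_j(r)$ on $[0,\eta]$.

Let $\mathcal F_r$ be generated by $\mathcal A$ and $(\mathcal D_{r'}^{-j})_{r'\ge r}$. By the Markov property, $\hat z_j(r)=\mathbb E[z_j\mid\mathcal F_r]$, so this process is a reverse martingale. Put $\zeta=z_j-\hat z_j(\eta)$. Orthogonality of martingale increments and Burkholder's square function inequality give
$$\mathbb EN_j\le\mathbb E|\zeta|^2,\qquad\mathbb EN_j^2\lesssim\mathbb E|\zeta|^4 .$$
Both are applied on finite grids, followed by Fatou's lemma.

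Next, $\sigma_j^2(r)\le\mathbb E[|\zeta|^2\mid\mathcal F_r]$. Doob's inequality gives $\mathbb E\sup_r\sigma_j^4(r)\le4\,\mathbb E|\zeta|^4$. By Cauchy–Schwarz, the contribution of $j$ is $O(\eta^2\mathbb E|\zeta|^2+\mathbb E|\zeta|^4)$. Summing over $j$ with Lemma 2 and dividing by $\eta$ gives $O\{n(\eta Q_2+Q_4/\eta)\}=O(n\varepsilon_n)$. ∎

**The left-out errors.** For $q\in\{0,r\}$, define
$$\Delta_j^q=\xi_j(O_j^q)\cdot\{f(z_j^q)-f(\hat z_j^q)\}.$$
In both cases the fit $\hat z_j$ is trained on $\mathcal D_r^{-j}$. The case $q=0$ describes our procedure. The case $q=r$ describes an unperturbed leave-unit-out analysis of a trial drawn from $\Pi_r$, and is used for the lower bound.

**Lemma 4 (Diagonal terms).** *For $r\le\eta$ and $q\in\{0,r\}$,*
$$\frac1n\sum_j\mathbb E(\Delta_j^q)^2=R(\Pi_r)+O(\varepsilon_n).$$
*Moreover, $R(\Pi)\le R(\Pi_r)+O(\varepsilon_n)$.*

*Proof.* Take $q=r$ first. The calculation in (6), applied to a unit's own observation, gives
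$$|\mathbb E[z_j\mid\mathcal D_r]-\hat z_j|\lesssim\sigma_j^2 .$$
By (4) and (5), applied to $\Pi_r$, the left side of the claim is $R(\Pi_r)+O(n^{-1}\sum_j\mathbb E\sigma_j^4)$. By Lemma 2 this is $R(\Pi_r)+O(Q_4)$.

The map $z\mapsto f(z)-f(z^r)$ has Lipschitz constant $O(\eta)$. The weights in $L$ change by $O(\eta)$ when $p$ is replaced by $p^r$. By (4) and Lemma 2, the averages for $q=0$ and $q=r$ therefore differ by $O(\eta Q_2)$.

Finally, by (4), the average for $q=0$ is the risk under $\Pi$ of a randomized learner based on the original data. It is therefore at least $R(\Pi)$. ∎

**Lemma 5 (Cross terms).** *For $r\le\eta$ and $q\in\{0,r\}$,*
$$\sum_{j\ne k}|\mathbb E\,\Delta_j^q\Delta_k^q|\lesssim J(r).$$

*Proof.* Fix $j\ne k$ and put
$$F_{jk}(o)=f\big(\{\bar z_j+w_{jk}(o)\}^q\big)-f(\bar z_j^q),\qquad\alpha_j=\eta+|z_j-\bar z_j|+\bar\sigma_j .$$
Then
$$\Delta_j^q=\xi_j(O_j^q)\cdot\{f(z_j^q)-f(\bar z_j^q)-F_{jk}(O_k^r)\}.$$
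Given $(p,\mathcal G)$, the pairs $(O_j^q,O_j^r)$ and $(O_k^q,O_k^r)$ are independent. Expand the product $\Delta_j^q\Delta_k^q$. By (3), only the term containing both $F_{jk}$ and $F_{kj}$ can have nonzero mean. Hence
$$\mathbb E[\Delta_j^q\Delta_k^q\mid p,\mathcal G]=\operatorname{tr}(\Gamma_{jk}\Gamma_{kj}),\qquad\Gamma_{jk}=\mathbb E[F_{jk}(O_k^r)\,\xi_k(O_k^q)^\top\mid p,\mathcal G].$$

We claim that $|\Gamma_{jk}|\lesssim\omega_{jk}\alpha_k$. There are three steps.

1. Replace $\xi_k(O_k^q)$ by $\xi_k(O_k^r)$. They differ only if a clock in unit $k$ has rung, which has probability $O(\eta)$. Given which clocks have rung, $O_k^r$ has a bounded density with respect to $\nu_k$. The replacement therefore costs $O(\eta\,\omega_{jk})$.

2. Replace $F_{jk}$ by its linearization $e^{-q}\nabla f(\bar z_j^q)\,w_{jk}$. Since $|w_{jk}|^2\lesssim\bar\sigma_k|w_{jk}|$, this costs $O(\bar\sigma_k\omega_{jk})$.

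3. It remains to bound $\sum_o\nu_k(o)\,\ell_k(o;z_k^r)\,w_{jk}(o)\,\xi_k(o)^\top$. If $\ell_k(o;z_k^r)$ is replaced by $\bar\ell_k(o)$, then by (6) and (3) this sum becomes
$$\operatorname{Cov}\Big\{z_j,\ \sum_o\nu_k(o)\,\ell_k(o;z_k^r)\,\xi_k(o)\ \Big|\ \mathcal G\Big\}=0 .$$
Since $|\ell_k(o;z_k^r)-\bar\ell_k(o)|\lesssim|z_k-\bar z_k|+\bar\sigma_k$, the sum is $O(\omega_{jk}\alpha_k)$.

This proves the claim. It follows that
$$|\operatorname{tr}(\Gamma_{jk}\Gamma_{kj})|\lesssim(\omega_{jk}\alpha_j)(\omega_{kj}\alpha_k)\le\omega_{jk}^2\alpha_j^2+\omega_{kj}^2\alpha_k^2 .$$
The factor $\omega_{jk}$ is $\mathcal G$-measurable, and $\mathbb E[\alpha_j^2\mid\mathcal G]\lesssim\eta^2+\bar\sigma_j^2$. Take expectations and sum over $j\ne k$. ∎

### A.2 Proof of Theorems 1 and 2

#### Reduction to Priors

We use the following case of Fan's (1953) minimax theorem. Let $(\phi_p)_{p\in\mathcal P}$ be continuous convex functions on a closed bounded convex subset of a Hilbert space. Then
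$$\min_g\sup_p\phi_p(g)=\sup_\Pi\min_g\int\phi_p(g)\,d\Pi(p),\tag{7}$$
where $\Pi$ ranges over finitely supported priors.

We work in the $L^2$ space of the trial under $p^\circ$. Every trial law in the class has a bounded density with respect to that law, so our risks are continuous. By (5), Bayes predictions can be taken in $[-1,1]$. Applying (7) to predictions with that range gives
$$R^*=\sup_\Pi R(\Pi).\tag{8}$$

#### Lower Bound

Fix $\Pi$ and $r\le\eta$. Regard $\mathcal D_r$ as the observed trial, with true distribution $p^r\in\mathcal P$. Define
$$Z_j=\frac{\ell_j(O_j^r;\hat z_j^r)}{\ell_j(O_j^r;z_j^r)}\ \xi_j(O_j^r)\cdot\nabla f(\hat z_j^r)(z_j^r-\hat z_j^r).$$
This variable is centered in two different ways:
$$\mathbb E[Z_j\mid\mathcal D_r]=0,\qquad\mathbb E[Z_j\mid p,\mathcal D_r^{-j}]=0.\tag{9}$$
For the first identity, the denominator cancels unit $j$'s factor in the posterior. What remains is a multiple of $\mathbb E[z_j^r-\hat z_j^r\mid\mathcal D_r^{-j}]=0$. The second identity is (3) at $z=\hat z_j^r$.

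Let $T$ be any estimator with finite risk under $\Pi_r$. Then
$$n(\hat\theta_{p^r}-T)=\sum_j\Delta_j^r+W+W',$$
where $W'$ is a function of $\mathcal A$ and $\mathcal D_r$. For Theorem 1, $W=0$. For Theorem 2, $W$ is the part of the oracle's augmentation with $t=0$, which is a function of $(p,\mathcal A)$.

By (9), $Z=\sum_jZ_j$ is orthogonal to both $W$ and $W'$. Put $\chi_j=Z_j-\Delta_j^r$. The inequality $x^2\ge2xZ-Z^2$ gives
$$n^2\,\mathbb E(T-\hat\theta_{p^r})^2\ \ge\ 2\,\mathbb E\Big[Z\sum_j\Delta_j^r\Big]-\mathbb EZ^2\ =\ \mathbb E\Big(\sum_j\Delta_j^r\Big)^2-\mathbb E\Big(\sum_j\chi_j\Big)^2.\tag{10}$$

We now bound the last term. Write $\chi_j=\Psi_j(O_j^r;z_j,\hat z_j)$. The function $\Psi_j(o;z,z')$ has bounded second derivatives. It vanishes, together with its first derivatives, on the diagonal $z=z'$. Hence
$$|\Psi_j|\lesssim|z-z'|^2,\qquad|\nabla_{z'}\Psi_j|\lesssim|z-z'| .$$
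The first bound and Lemma 2 give $\sum_j\mathbb E\chi_j^2\lesssim nQ_4$.

For $j\ne k$, let $\bar\chi_j=\Psi_j(O_j^r;z_j,\bar z_j)$, which does not involve $O_k^r$. Define $\bar\chi_k$ symmetrically. By (3), $\Psi_j(O_j^r;z_j,z')$ has mean zero given $p$ for every fixed $z'$. Thus
$$\mathbb E\chi_j\bar\chi_k=\mathbb E\bar\chi_j\chi_k=\mathbb E\bar\chi_j\bar\chi_k=0,$$
and so $\mathbb E\chi_j\chi_k=\mathbb E(\chi_j-\bar\chi_j)(\chi_k-\bar\chi_k)$.

The gradient bound and $|w_{jk}|\lesssim\bar\sigma_j$ give $|\chi_j-\bar\chi_j|\lesssim\alpha_j|w_{jk}(O_k^r)|$. Given $(p,\mathcal G)$, the density of $O_k^r$ with respect to $\nu_k$ is bounded, so $\mathbb E(\chi_j-\bar\chi_j)^2\lesssim\mathbb E[\alpha_j^2\omega_{jk}^2]$. Therefore
$$\mathbb E\Big(\sum_j\chi_j\Big)^2\lesssim nQ_4+J(r).$$

Insert this bound and Lemmas 4 and 5 into (10). We obtain
$$\mathcal E_n\ge R(\Pi)-O\{\varepsilon_n+J(r)/n\}.$$
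Average over $r\in[0,\eta]$ using Lemma 3, and take the supremum over $\Pi$ using (8). This gives $\mathcal E_n\ge R^*-C_0\varepsilon_n$.

#### Upper Bound

Let $\mathcal K$ be the set of prediction rules with values in $[-1,1]$ in which the predictions for unit $j$ depend only on $\mathcal A$ and $\mathcal D_0^{-j}$. For Theorem 2, complete each rule by fixing its predictions with $t=0$ at their values under $p^\circ$. The set $\mathcal K$ is closed, bounded and convex.

For every $g\in\mathcal K$, the estimator $\hat\theta(g)$ is model-robust. Indeed, its first term is unbiased, and each augmentation term has mean zero by (Id2) and (Id3), whatever the covariate and outcome distributions.

Fix $\Pi$. Let $g^\Pi\in\mathcal K$ be the average of the predictions $f(\hat z_j)$ over the perturbation and over $r$ uniform on $[0,\eta]$. For Theorem 1 this is the procedure of Section 2.1. Before averaging, $n$ times the difference between the oracle and the resulting estimator is
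$$\sum_j\Delta_j^0+W^\circ .$$
For Theorem 1, $W^\circ=0$. For Theorem 2,
$$W^\circ=\sum_{i,a}\xi_{i,a,0}\{f_{a,0}(p(X_i))-f_{a,0}(p^\circ(X_i))\}.$$
This is a function of $(p,\mathcal A)$, so it is orthogonal to every $\Delta_j^0$ by (3). It also satisfies $\mathbb E(W^\circ)^2\le n\,\mathrm{Imb}_n$.

Jensen's inequality and Lemmas 3, 4 and 5 now give
$$\int\mathcal E_p\{\hat\theta(g^\Pi)\}\,d\Pi(p)\le\frac1\eta\int_0^\eta R(\Pi_r)\,dr+\frac{\mathbb E(W^\circ)^2}{n}+O(\varepsilon_n).$$
By (A2), every $\Pi_r$ is a prior on $\mathcal P$, so $R(\Pi_r)\le R^*$.

Applying (7) on $\mathcal K$ produces a single rule $g$ for which $\sup_p\mathcal E_p\{\hat\theta(g)\}$ is at most $R_n+C_0\varepsilon_n$ in Theorem 1, or at most $R_n^C+\mathrm{Imb}_n+C_0\varepsilon_n$ in Theorem 2. Lemma 1 turns this into the stated bound on $\mathcal E_n^{\rm rob}$. It also gives $\mathcal E_n\le\mathcal E_n^{\rm rob}$. ∎

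### A.3 Proof of Corollaries 1 and 2

For large $n$, both classes satisfy (A1) and (A2). Implied constants in this section may depend on all the fixed parameters.

#### Linearization

Write $p=p^\circ+v(x)$ and let $\rho=o(1)$ bound $|v(x)|$ over the class. Consider estimates $\hat v_i$ with $|\hat v_i|\le2\rho$ and errors $e_i=\hat v_i-v(X_i)$. Let $B_a^C$ be the part of $B^C$ from arm $a$. By Taylor's theorem, the predictions $f(p^\circ+\hat v_i)$ have
$$L_p^C=\frac1n\sum_i\left\{\frac{B^C_{A_i}(e_i)}{\pi_{A_i}}+O(\rho|e_i|^2)\right\}.\tag{11}$$
Under simple randomization they also have
$$L^A=\frac1n\sum_i\{B^A(e_i)+O(\rho|e_i|^2)\}.\tag{12}$$

By (5), which holds for any prior, Bayes predictions are of this form. For upper bounds, we replace any estimate of norm above $2\rho$ by zero. This changes its quadratic risk by at most a constant times
$$\mathbb E[|e_i|^2\mathbf 1\{|e_i|>\rho\}].\tag{13}$$

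Projecting estimates onto the ball of radius $\rho$ shows that $Q_4\le4\rho^2Q_2$. The zero estimate gives $Q_2\le\rho^2$. Thus, under every design,
$$\varepsilon_n\le2\rho\,Q_2\le2\rho^3.\tag{14}$$

Finally, the likelihood ratio of one record is exactly $1+v(X_i)\cdot\dot\ell_i$, where $\dot\ell_i$ is the bounded score at $p^\circ$. The matrix $I$ is positive definite and block diagonal across arms.

#### Corollary 1

Let $N_{xa}$ count the patients in stratum $x$ and arm $a$. Bounded accidental bias gives $\operatorname{Var}(N_{xa})\lesssim n/K$. Hence $KN_{xa}/n\to\pi_a$ in $L^2$, uniformly in $x$.

*Upper bounds.* Under simple or stratified randomization, take
$$\hat v_x=\frac KnI^{-1}\sum_{i:X_i=x}\dot\ell_i .$$
Given the covariates and assignments, the mean of its arm-$a$ component is the true component multiplied by $KN_{xa}/(n\pi_a)$. The summands are conditionally independent and bounded. Therefore, uniformly over the class, $e_x=\hat v_x-v_x$ satisfies
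$$\mathbb E\,e_xe_x^\top=\frac Kn\{I^{-1}+o(1)\},\qquad\mathbb E|e_x|^4\lesssim(K/n)^2 .$$
By Cauchy–Schwarz, the stratum counts in (11) and (12) can be replaced by their means. The truncation error (13) is $O\{(K/n)^2/\rho_n^2\}=o(K/n)$.

The expected censoring loss is thus $(K/n)\{\operatorname{tr}(I^{-1}B^C)+o(1)\}$. Under simple randomization, the expected randomization loss is $(K/n)\{\operatorname{tr}(I^{-1}B^A)+o(1)\}$.

Under stratified permuted blocks, the errors are constant within each block. Only the incomplete blocks contribute to $L^A$, and there are at most $K$ of them. Their expected contribution is $O\{(K/n)^2\}$.

In both cases $Q_2\lesssim K/n$, so $\varepsilon_n=o(K/n)$ by (14). Theorem 1 gives the upper bounds.

*Lower bounds.* Fix $M$ and restrict to the subclass of radius $M\sqrt{K/n}$. Its remainder is $o(K/n)$ by (14).

Give the $v_x$ independent priors, obtained by scaling a fixed smooth density with finite Fisher information supported in the unit ball. The van Trees inequality (Gill and Levit, 1995) states that the mean squared error matrix is at least the inverse of the sum of the average data information and the prior information.

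Apply it conditionally on the covariates and assignments. For each $x$, with probability tending to one, the conditional error matrix for $v_x$ is at least
$$\frac Kn\{I+O(M^{-2})+o(1)\}^{-1}.$$
Insert this into (11) and, for simple randomization, into (12). Apply Theorem 2 or Theorem 1 to the subclass, respectively. Let $n\to\infty$ and then $M\to\infty$. ∎

#### Corollary 2

Choose coordinates in which $I$ is the identity. This changes the radii only by constant factors. Fix $\epsilon\in(0,1)$, and note that $\log d=o(n)$.

*Upper bound.* To predict for patient $i$, compute
$$\check v_j=\frac1{n-1}\sum_{i'\ne i}X_{i'j}\,\dot\ell_{i'},\qquad\hat v_j=\check v_j\,\mathbf 1\{|\check v_j|>t_n\},\qquad t_n=(1+\epsilon)\sqrt{\frac{2\log d}{n}},$$
and estimate $v(X_i)$ by $\sum_jX_{ij}\hat v_j$.

Under simple randomization the summands of $\check v_j$ are i.i.d. and bounded, with mean $v_j$. Their second moment matrix is the identity, because the marginal law of the arm and record is the same as under $p^\circ$.

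Suppose $v_j=0$. Bernstein's inequality on a sufficiently fine fixed net of the unit sphere gives $\mathbb P(|\check v_j|>t_n)\lesssim d^{-1-\epsilon}$. Every fixed $L^q$ norm of $\check v_j$ is $O(n^{-1/2})$, so Hölder's inequality gives
$$\sum_{j:v_j=0}\mathbb E|\hat v_j|^2=o(1/n).$$
For each of the remaining coordinates, of which there are at most $s$,
$$|\hat v_j-v_j|\le t_n+|\check v_j-v_j|,\qquad\mathbb E|\check v_j-v_j|^2=O(1/n).$$

The signs $X_{ij}$ are independent of these estimates. With $B=B^A+B^C$, the expected quadratic loss in (11) and (12) is therefore
$$\sum_j\mathbb E\,B(\hat v_j-v_j)\le\{s\lambda_{\max}(B)+o(1)\}\,t_n^2 .$$
Also, $|e_i|$ is at most $st_n$ plus a variable with second moment $O(1/n)$. Since $t_n=o(\rho_n)$, the truncation error (13) is $o(t_n^2)$. Moreover $Q_2\lesssim t_n^2$, so $\varepsilon_n=o(t_n^2)$ by (14). Apply Theorem 1 and let $\epsilon\downarrow0$.

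*Lower bounds.* Let $B=B^A+B^C$ for the first assertion and $B=B^C$ for the second. Let $v^*$ be a leading eigenvector of $B$, scaled so that
$$n|v^*|^2=2(1-\epsilon)\log d .$$
Restrict to the subclass with $|v_j|\le|v^*|$. Its remainder is $o(\log d/n)$ by (14).

Form $s$ disjoint groups of $\lfloor d/s\rfloor$ covariates. Independently for each group $l$, draw a uniform index $j_l$ and a uniform sign $\kappa_l$. Set
$$v(x)=v^*\sum_{l=1}^s\kappa_lx_{j_l}.$$

We first show that $j_l$ cannot be recovered, even if all signs and all other indices are revealed. Let $\Lambda$ be the likelihood ratio of the true distribution to the one with the $l$th term deleted. Bounded accidental bias makes the arm proportions converge to $\pi_a$. Conditionally on the covariates and assignments, with probability tending to one, $\log\Lambda$ has mean $\{1-\epsilon+o(1)\}\log d$ and variance $O(\log d)$.

The distribution with the $l$th term deleted does not depend on $j_l$. By a change of measure, every guess $\hat\jmath$ therefore satisfies
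$$\mathbb P(\hat\jmath=j_l)\le\mathbb P(\Lambda>d^{1-\epsilon/2})+\frac{d^{1-\epsilon/2}}{\lfloor d/s\rfloor}\to0 .$$

Take $\hat\jmath$ to be the index in an independent draw from the posterior. Writing a squared posterior mean as an expectation over two draws gives
$$\mathbb E\,\frac1n\sum_i\big(\mathbb E[\kappa_lX_{ij_l}\mid\text{data}]\big)^2\le\mathbb P(\hat\jmath=j_l)+\mathbb E\max_{j\ne j'}\Big|\frac1n\sum_iX_{ij}X_{ij'}\Big| .$$
The last term is $O(\sqrt{\log d/n})$ by Hoeffding's inequality, so the right side tends to zero.

Thus the posterior means of the $v(X_i)$ have average squared norm $o(|v^*|^2)$. By (11) and (12), the Bayes risk agrees up to $o(|v^*|^2)$ with the risk of the zero estimate. The signs $\kappa_l$ are independent of the covariates and assignments, so that risk is
$$\{s\lambda_{\max}(B)+o(1)\}\,|v^*|^2 .$$
Apply Theorem 1 for the first assertion and Theorem 2 for the second, and let $\epsilon\downarrow0$. ∎

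### A.4 Proof of the Remark on Estimated Censoring

The factors involving $G$ cancel from the posterior. Since (1) is affine in the predictions, the Bayes estimator is
$$\mathbb E[\hat\theta_p\mid\text{data}]=\hat\theta\big(\mathbb E[f_p\mid\text{data}]\big).$$

Let $\hat\theta_p'$ be the oracle estimator computed with the truncated Kaplan–Meier estimate $\hat G$. By (2),
$$\hat\theta_p'-\hat\theta_p=\sum_{a,t}\left\{\frac1{\hat G_a(t)}-\frac1{G_a(t)}\right\}\cdot\frac1{n\pi_a}\sum_i\mathbf 1\{A_i=a,\,C_i\ge t\}(M_{i,t}-M_{i,t-1}).$$
Under (A1) and (A3), all risk sets have size of order $n$ outside an event of exponentially small probability. The first factor therefore has $L^4$ norm $O(n^{-1/2})$. So does the second, since it is an average of bounded terms that are conditionally independent and centered. Hence $\mathbb E(\hat\theta_p'-\hat\theta_p)^2=O(n^{-2})$.

The Bayes estimator with $\hat G$ in place of $G$ is $\mathbb E[\hat\theta_p'\mid\text{data}]$. By the orthogonality property of conditional expectation, its average risk exceeds the minimum by
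$$n\,\mathbb E\big(\mathbb E[\hat\theta_p'-\hat\theta_p\mid\text{data}]\big)^2\le n\,\mathbb E(\hat\theta_p'-\hat\theta_p)^2=O(1/n).\qquad∎$$
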